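# Planning Width without General Policies: A Strict Sketch Hierarchy in STRIPS under Cryptographic Assumptions and ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet and Geffner explain the small width of many planning domains through general optimal policies, and they identify general policies with sketches of width zero. This leaves open whether width adds anything to policies when features may be arbitrary polynomial-time functions of the state. We show that it does, assuming sub-exponentially secure indistinguishability obfuscation and injective one-way functions, and the non-uniform exponential time hypothesis (ETH).

Under these assumptions, there is a fixed STRIPS domain whose instances with an atomic goal and width at most 1 have no general policy of polynomial size, although IW(1) solves all of them optimally. The policy need not be optimal, and it may keep $N^{o(1)}$ bits of memory, where $N$ is the number of atoms. Moreover, for every $k$, some STRIPS class has a sketch of width $k+1$ and no sketch of width at most $k$ over polynomial-time features. For terminating sketches whose features take polynomially many values, this separation also holds on classes closed under reachability. The proofs turn any such policy or sketch into circuits for satisfiability that are smaller than ETH allows.

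## 1. Introduction

Width and general policies are two ways of explaining why a class of planning problems is easy. Problems of width at most $k$ are solved optimally, in polynomial time, by the search procedure IW($k$) (Lipovetzky & Geffner, 2012). A general policy solves a class without search, by selecting transitions on the basis of state features (Bonet & Geffner, 2018).

Bonet and Geffner (2024) connect the two notions. They prove that width is bounded when an optimal policy can be tracked by small tuples of atoms. They also place both notions on one scale. A sketch of width $k$ decomposes problems into subproblems of width at most $k$, and the sketches of width 0 are the general policies.

The converse question is whether there is always an efficient policy behind bounded width. Some policy always exists, since one can decrease the distance to the goal, but that distance may be hard to compute. If polynomial-time features always sufficed, sketches of positive width would only be a way of compensating for a weak feature language.

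There is a reason to expect that they suffice. A problem of width $k$ has an optimal trajectory along which the remaining problem keeps width at most $k$. From each state on it, IW($k$) finds an optimal plan again, so nothing that is needed for planning is ever lost along this trajectory.

We prove that the converse nevertheless fails. We assume sub-exponentially secure indistinguishability obfuscation and injective one-way functions, and non-uniform ETH. The results are as follows.

1. In one fixed STRIPS domain, the instances of width at most 1 with atomic goals have no polynomial-size policy, even with $N^{o(1)}$ bits of memory (Theorem 14).
2. For every $k$, sketches of width $k+1$ solve a class that no sketch of width at most $k$ solves with polynomial-time features (Theorem 15).
3. For terminating sketches over features with polynomially many values, the same holds on a class that contains all its solvable reachable states as initial states (Theorem 16).

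The policies may inspect the full STRIPS description of the actions and the goal, and no feature language is fixed. Some assumption is therefore unavoidable. If P = NP, polynomially bounded goal distances are easy to compute, and every class of bounded width has an efficient optimal policy.

The hard problems consist of nested rooms, each either open or locked. A locked room can be crossed only by using a password, its own or that of a room inside it. The password of a room is readable just before the room is entered and is erased on entry. A planner can thus use passwords, while a policy must avoid locked rooms. When the outermost room is open, a coloring of the states gives the problem width 1. The main step is to show that telling open rooms from locked ones is as hard as satisfiability.

Sections 2–4 review width, policies, and the cryptographic tools. Section 5 builds the rooms, Section 6 relates them to satisfiability, and Section 7 derives the lower bounds for STRIPS. A summary, limitations, and related work follow.

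## 2. Planning and Width

A problem $P$ consists of a STRIPS domain, a set of objects, an initial state $s_0$, and a goal. Its number of ground atoms, static ones included, is $N$. The problem $P[s]$ is $P$ with initial state $s$. A class $\mathcal Q$ is a set of problems over one domain. It is **closed** if it contains $P[s]$ whenever $P\in\mathcal Q$, the state $s$ is reachable in $P$, and $P[s]$ is solvable.

A *tuple* is a set of atoms. Its cost is the length of a shortest plan that makes it true.

**Definition 1** (Width; Bonet & Geffner, 2024). *A set $T$ of reachable tuples is **admissible** for $P$ if*

1. *$s_0$ satisfies a tuple in $T$, and*
2. *each optimal plan for a tuple in $T$ either is an optimal plan for $P$, or becomes an optimal plan for another tuple in $T$ when one action is appended.*

*The **width** $w(P)$ is the least $k$ such that some admissible set has only tuples of size at most $k$. By convention, $w(P)=0$ if $P$ is solvable in at most one step, and $w(P)=\infty$ if $P$ is unsolvable.*

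The definition applies to any set of goal states. Iterating condition 2 shows that an admissible set contains a tuple whose cost equals the cost of $P$.

## 3. General Policies and Sketches

A *feature* is a Boolean or non-negative integer function of the state, which includes the static atoms, and of the goal. It is **efficient** if it is computed by circuits of size polynomial in $N$. All polynomial-time features are efficient.

A rule $C\mapsto E$ over a finite set of features holds for a pair $(s,s')$ if $s$ satisfies the conditions $C$ and the feature values change as $E$ prescribes. We only use the fact that this is decided by comparing feature values. For a finite set of rules, $s'$ is a *subgoal* of $s$, written $s'\prec s$, if some rule holds for $(s,s')$. The subproblem at $s$ is to reach a goal state or a subgoal of $s$.

**Definition 2** (Sketches; Bonet & Geffner, 2024). *A set of rules is a **sketch** for $\mathcal Q$ if no chain of subgoals from an initial state repeats a state. The **induced** subproblems are generated as follows.*

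1. *The subproblem at $s_0$ is induced.*
2. *If the subproblem at $s$ is induced, so is the one at each non-goal successor $s'\prec s$. If no successor of $s$ is a goal or a subgoal, the same holds for each non-goal $s'\prec s$ reachable from $s$.*

*The **width** of the sketch is the largest width of an induced subproblem over $\mathcal Q$.*

Bonet and Geffner prove that the sketches of width 0 are the rule-based policies that solve $\mathcal Q$. A sketch is **feature-acyclic** if no chain of subgoals repeats a feature valuation. Terminating sketches, those accepted by the Sieve algorithm, are feature-acyclic.

Our lower bound is proved for a wider model of policies.

**Definition 3** (Controllers). *A **controller** with $m$ bits of memory is a family of circuits, one for each problem size. It maps the current state, the goal, and an $m$-bit string to an action and a new $m$-bit string. It **solves** $P$ if its run from $s_0$ and the all-zero string reaches a goal state.*

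A general policy over efficient features yields a polynomial-size controller with $m=0$, which takes the first transition that satisfies a rule.

## 4. Obfuscation

An *indistinguishability obfuscator* $\mathrm{iO}$ is a randomized polynomial-time algorithm with a security parameter $\lambda$. It maps a circuit to a circuit for the same function. The obfuscations of two equivalent circuits of the same polynomial size must be indistinguishable (Barak et al., 2012). Jain, Lin, and Sahai (2021) construct obfuscators from well-studied assumptions.

**Assumption** (Hardness). *There are constants $\delta,\eta\in(0,1)$ such that:*

1. *There are an obfuscator $\mathrm{iO}$ and an injective polynomial-time function $f$ with the following security for all large $\lambda$. Circuits of size $2^{\lambda^\delta}$ have advantage at most $2^{-\lambda^\delta}$ against $\mathrm{iO}$, and invert $f$ on a uniform $\lambda$-bit input with probability at most $2^{-\lambda^\delta}$.*
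2. *Satisfiability of 3-CNF formulas with $n$ variables has no circuits of size $O(2^{\eta n})$.*

The second item is the non-uniform version of ETH (Impagliazzo & Paturi, 2001). The Assumption is in force in the rest of the paper.

The first item provides pseudorandom generators and *puncturable* pseudorandom functions $F_K$, with the same security after decreasing $\delta$ (Håstad et al., 1999; Goldreich, Goldwasser, & Micali, 1986; Sahai & Waters, 2014). Puncturable means that for each input $a$ there is a key that evaluates $F_K$ everywhere except at $a$, and given which $F_K(a)$ still looks uniform.

### 4.1 Parameters

The construction has an even constant $h\ge2$, the *height*, and a size parameter $M$, a power of two that tends to infinity. For a small constant $\gamma=\gamma(h)>0$ fixed below, let

$$B=M+2,\qquad x=\lceil M^\gamma\rceil,\qquad \lambda_{h+1}=x,\qquad \lambda_j=\lambda_{j+1}^{\lceil 3/\delta\rceil}\quad(0\le j\le h).$$

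The $\lambda_j$ grow as $j$ decreases, and

$$\lambda_j^\delta\ \ge\ \lambda_{j+1}^3. \tag{1}$$

The obfuscator and $F$ always use the largest parameter, $\lambda_0$. A **token** is a string of $\lambda_0$ bits.

*Negligible* means $M^{-\omega(1)}$. We write $X\approx Y$ if circuits of size polynomial in $M$ distinguish $X$ from $Y$ with negligible advantage. These circuits are non-uniform, so they may know any value that has been fixed in an argument. Before it is obfuscated, a circuit is padded to the size of the largest circuit that takes its place in any proof.

### 4.2 Two Standard Lemmas

The first lemma follows Bitansky, Paneth, and Rosen (2015).

**Lemma 4** (Hidden strings). *Let $0\le j\le h$ and let $z\in\{0,1\}^{\lambda_j}$ be uniform. Let $C^z$ be equivalent to a polynomial-size circuit that depends on $z$ only through tests "$y=z$". Let $C^\emptyset$ compute the function obtained when all these tests fail. Then*

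1. *$\mathrm{iO}(C^z)\approx\mathrm{iO}(C^\emptyset)$, and*
2. *a polynomial-size circuit finds $z$ from $\mathrm{iO}(C^z)$ with probability $O(2^{-\lambda_j^\delta})$.*

*Proof.* As $f$ is injective, the tests can be replaced by "$f(y)=f(z)$". This changes the probability of finding $z$ by at most $2^{-\lambda_0^\delta}$. The new circuit is built from $f(z)$ alone, so finding $z$ inverts $f$. This proves claim 2.

For claim 1, use the equivalent tests "$f(y)=f(z)$ and $\langle\rho,y\rangle=\beta$", where $\rho$ is uniform and $\beta=\langle\rho,z\rangle \bmod 2$. By the theorem of Goldreich and Levin (1989), $\beta$ looks uniform given $f(z)$ and $\rho$. It can therefore be flipped without detection, after which all tests fail. ∎

For a randomized circuit $S$ with inputs in $[B]=\{1,\dots,B\}$, let $\mathrm{Obf}(S)$ be the obfuscation of $a\mapsto S(a;F_K(a))$, where $K$ is a fresh key and $F_K(a)$ supplies the coins. The second lemma is due to Canetti, Lin, Tessaro, and Vaikuntanathan (2015).

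**Lemma 5** (Obfuscated samplers). *If $S$ and $S'$ have polynomial size and $S(a)\approx S'(a)$ for every $a$, then $\mathrm{Obf}(S)\approx\mathrm{Obf}(S')$.*

*Proof.* Switch from $S$ to $S'$ one input $a$ at a time, in increasing order. First puncture $K$ at $a$ and hard-wire the output at $a$, which preserves the function. Then replace $F_K(a)$ by uniform coins, and the hard-wired sample of $S(a)$ by one of $S'(a)$. Finally restore the coins and the key. There are $O(B)$ changes, each with negligible effect. ∎

## 5. Rooms and Mazes

### 5.1 Rooms

A **room of height 0** is a token or the symbol BLOCK.

A **room of height** $j\ge1$ has $\lambda_j^2$ *stages*, grouped into $\lambda_j$ *rows* of $\lambda_j$ stages. Each stage has $B$ doors. The room is described by three components:

- a *guide* door $g_i\in[B]$ for each stage $i$, written in the clear;
- a circuit $\mathrm{Door}_i$ for each stage $i$, which maps each door to a room of height $j-1$;
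- a circuit Gate, which maps one result per stage to a result.

A *result* is a token, FREE, or BLOCK. The result of a room of height 0 is the room itself. In a higher room, the agent goes through the stages in order. At stage $i$ it picks a door, crosses the room behind it, and obtains a result $u_i$. The result of the whole room is $\mathrm{Gate}((u_i)_i)$. Any result BLOCK ends the run in failure.

**Definition 6** (Open and locked rooms). *Let $v$ be a token or BLOCK. Put $\mathrm{Room}_0(v)=v$. For $j\ge1$, the random room $\mathrm{Room}_j(v)$ is generated as follows, with independent choices at the stages $i$.*

1. *Choose a uniform set $Y_i$ of **live** doors. It has two doors if $v$ is a token, and three if $v=\mathrm{BLOCK}$.*
2. *Choose a uniform token $t_{i,a}$ for each $a\in Y_i$. Set $t_{i,a}=\mathrm{BLOCK}$ for the other doors.*
3. *Choose $g_i$ uniformly in $Y_i$.*
4. *Let $\mathrm{Door}_i=\mathrm{Obf}\big(a\mapsto \mathrm{Room}_{j-1}(t_{i,a})\big)$, where the circuit lists the live doors in increasing order.*

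*Gate is an obfuscation of the following function. It returns FREE if some $u_i$ is not a token of stage $i$, or if some row has $u_i=t_{i,g_i}$ at all its stages. Otherwise it returns $v$.*

*The room is **open** if $v$ is a token, and **locked** otherwise.*

An open room never returns BLOCK, and a locked room never returns a token. Live doors lead to open rooms, and all other doors lead to locked rooms. The guides of any one row form a password. The third live door of a locked room is needed in Section 6.

In probability estimates we ignore two errors of order $\mathrm{poly}(M)\,2^{-\lambda_0}$, which are smaller than all other error terms. They come from coincidences among the tokens of a stage, and from drawing uniform choices with finitely many coins.

**Example 1** (Rooms of height 1). Here the door circuits output tokens in the clear, so the live doors are easy to find. Any choice of live doors crosses an open room. To cross a locked room, the agent must pick the guide among the three live doors throughout some row. This is trivial if it knows the guides. It is infeasible if it only has the circuits, by Lemma 4.

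Since $h$ is constant, the room samplers, including those of Section 6, have size at most $x^{C_h}$ for large $M$, where $C_h$ does not depend on $\gamma$. We fix $\gamma$ so that these sizes, the cost of one call to each cryptographic primitive, and the number $L$ defined next are all at most $M$.

### 5.2 Mazes

A maze is a deterministic transition system in which an agent crosses a room of height $h$. Entering a room takes one step, and so does leaving it. Once inside a room of height $j$, the agent needs $L_j$ steps to be out of it, where

$$L_0=1,\qquad L_j=\lambda_j^2(1+L_{j-1})+1.$$

Let $L=L_h$. The timetable does not depend on the doors chosen. The **span** of a stage is the set of times at which the agent is inside the room chosen at that stage.

A *configuration* holds the current time, a stack of the rooms the agent is in, and a list of *colors* for each time $\ell<L$ that has not passed. The stack keeps, for each room, the gate, the unused door circuits, and the results obtained so far. A room of height 0 is kept as it is. Erased data are overwritten with zeros.

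**Definition 7** (Mazes). *For a room $R$ of height $h$, the initial configuration of $\mathrm{Maze}(R)$ is obtained as follows. Set the time to 0, let each list be an independent uniform ordering of $1+h(B-1)$ colors, and call Enter($R$). The actions are the numbers $a\in[B]$, with the effect given in Algorithm 1.*

```
Algorithm 1: Maze dynamics

Enter(R):
 1. For each stage i of R and each time l in the span of i:
        swap entries 1 and g_i of list l
 2. Push R on the stack, without its guides

Step(a):
 3. If the innermost room has an unfinished stage, let i be the first one:
 4.     R' := Door_i(a); erase Door_i
 5.     For each time l in the span of i:
            delete entries 1,...,B of list l, except entry a
 6.     Enter(R')
 7. Else:
 8.     Compute the result of the innermost room; if it is BLOCK, get stuck
 9.     Pop the room, and record its result in the enclosing room, if any
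10. Erase the list of the current time, and advance the time
```

Each configuration has a **control value**. It is `stuck` after a BLOCK. Otherwise it is `start` at time 0, `goal` at time $L$, and $(\ell,\text{first entry of list }\ell)$ at any other time $\ell$. No action applies at `goal` or `stuck`.

For large $M$, configurations and the circuit for Step have size $M^{O(1)}$, with an exponent that does not depend on $h$. Controllers for mazes are defined as in Definition 3, with configurations in place of states.

### 5.3 Open Mazes

Call a configuration **guided** if it is not stuck and every room on its stack, other than the outermost, was entered through a guide door. Let $c_0=\texttt{start}$ and $c_L=\texttt{goal}$. For $0<\ell<L$, let $c_\ell$ consist of $\ell$ and the color that heads list $\ell$ before any swap.

**Lemma 8** (Colors identify guided configurations). *Let $R$ be an open room of height $h$. There are actions $a_0,\dots,a_{L-1}$ such that $a_\ell$ leads from every reachable configuration of $\mathrm{Maze}(R)$ with control value $c_\ell$ to one with control value $c_{\ell+1}$.*

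*Proof.* We first show that a reachable configuration at time $\ell$ has control value $c_\ell$ iff it is guided. This is clear for $\ell\in\{0,L\}$ and for stuck configurations. In the other cases, list $\ell$ has been changed exactly by the rooms on the stack other than the innermost, in order from the outside in. Each of them moved the first entry to position $g_i$, and then kept only entry $a$ among the first $B$. That entry is first again if $a=g_i$, and is deleted otherwise. The colors in a list are distinct, so the claim follows.

Door circuits are deterministic, and guides are live. Hence all guided configurations at time $\ell$ have the same rooms on the stack, and these rooms are open. If the innermost has an unfinished stage, let $a_\ell$ be the guide of that stage. Otherwise let $a_\ell=1$; the room is then left without a BLOCK. In both cases the next configuration is guided. ∎

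### 5.4 Locked Mazes

A controller can carry information into a room in its memory. It can also do so through the tokens that it collected in the enclosing rooms. Inequality (1) makes the passwords of inner rooms long enough to defeat both.

**Lemma 9** (Locked mazes defeat controllers). *A controller of size polynomial in $M$ with $x$ bits of memory solves $\mathrm{Maze}(\mathrm{Room}_h(\mathrm{BLOCK}))$ with negligible probability.*

*Proof.* The outermost room is locked, so a successful run contains a result FREE. Let $R$ be the room that produces the first one, and let $j\ge1$ be its height. All earlier results are tokens, and so they come from live doors. The controller has therefore chosen the guides throughout a row of $R$.

Consider the moment just after $R$ is entered. Given the maze, the configuration and the memory at that moment are determined by:

- the time, and the doors that lead from the outermost room to $R$;
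- for each finished stage of an enclosing room, the rank of the chosen door among the at most three live doors;
- the $x$ memory bits.

Call such data an *entry record* of height $j$. The enclosing rooms have at most $\lambda_{j+1}^2$ stages each, so the number of records is at most

$$L\,B^h\cdot 3^{h\lambda_{j+1}^2}\cdot 2^x=2^{O(\lambda_{j+1}^2)}.$$

Fix a record before the maze is sampled. It defines a room $R$ and a configuration $X$, whether or not the actual run reaches $X$. (A rank that does not exist is read as rank 1.) Run the controller from $X$ with the recorded memory. We bound the probability that it chooses the guides throughout a row of $R$.

First, the color lists in $X$ carry no information about the rooms. For any fixed rooms, these lists result from independent uniform orderings by swaps and deletions at fixed positions. They are thus independent uniform sequences of distinct colors, with lengths determined by the time. They can be sampled separately.

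Second, each door circuit on the way to $R$ has been erased from $X$. Its key $K$ enters the experiment only through the coins $F_K(a)$ of the next room. Replace these coins by uniform ones, from the outside in. The probability changes by at most $h\,2^{-\lambda_0^\delta}$. Now $R$ is a fresh sample of $\mathrm{Room}_j(v)$ for some $v$, and its coins affect $X$ only through its own door circuits and gate.

Fix a row of $R$. If $R$ is locked, reveal at each stage of this row a random live door that is not the guide. Condition on the revealed doors and on all other random choices, except the guides of this row and the coins that obfuscate the gate of $R$. Each stage of the row has two equally likely candidates left, so its guides are encoded by a uniform $z\in\{0,1\}^{\lambda_j}$.

The door circuits of $R$ do not depend on $z$. The gate needs $z$ only to test whether the tokens received in this row spell $z$. The run from $X$ is simulated by a polynomial-size circuit. By Lemma 4.2, it spells $z$ with probability $O(2^{-\lambda_j^\delta})$.

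Summing over rows and records, and using (1), the probability of success is at most

$$\sum_{j=1}^h 2^{O(\lambda_{j+1}^2)}\cdot\mathrm{poly}(M)\cdot 2^{-\lambda_{j+1}^3},$$

which is negligible. ∎

## 6. Rooms and Satisfiability

By Lemma 9, a controller that solves open mazes distinguishes open rooms from locked ones. We now build, from a formula, a room that looks open if the formula is uniquely satisfiable and locked if it is unsatisfiable. The builder cannot know which case holds, for the outermost room or for the rooms inside it, and so it cannot set the gates accordingly. It uses one gate that behaves in both ways.

### 6.1 A Game Tree

A **node** is a pair $(j,\varphi)$ with $0\le j\le h$. Here $\varphi$ is a Boolean circuit of size at most $x$ whose variables form $\lceil j/2\rceil$ blocks of $\log_2 M$ bits.

- A node with $j=0$ has no children.
- For even $j\ge2$, the only child is $(j-1,\varphi)$.
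- For odd $j$, there are $M$ children $(j-1,\varphi|_b)$, one for each value $b$ of the first block.

The node is **winning** if $j$ is even and $\varphi$ is satisfiable, or if $j$ is odd and $\varphi$ is unsatisfiable. If $j\ge1$ and $\varphi$ has at most one satisfying assignment, then

> (2) a winning node has no winning child, and a non-winning node has exactly one.

### 6.2 Rooms for Formulas

**Definition 10** (Formula rooms). *Let $t$ be a token. The room $\mathrm{Form}_0(\varphi,t)$ is $t$ if the constant $\varphi$ is true, and BLOCK otherwise. For $j\ge1$, the room $\mathrm{Form}_j(\varphi,t)$ is generated as follows, with independent choices at the stages $i$.*

1. *Choose two distinct uniform doors, the guide $g_i$ and the **key** $k_i$. Choose three uniform tokens $t_i^{\mathrm g},t_i^{\mathrm k},t_i^{\mathrm c}$.*
2. *Assign the children of $(j,\varphi)$ to the remaining $M$ doors in cyclic order, starting at a uniform one of these doors.*
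3. *Let $\mathrm{Door}_i=\mathrm{Obf}(S_i)$, where*

$$S_i(a)=\begin{cases}\mathrm{Room}_{j-1}(t_i^{\mathrm g})&\text{if }a=g_i,\\ \mathrm{Room}_{j-1}(t_i^{\mathrm k})&\text{if }a=k_i,\\ \mathrm{Form}_{j-1}(\psi,t_i^{\mathrm c})&\text{if the child }(j-1,\psi)\text{ is assigned to }a,\\ \mathrm{Room}_{j-1}(\mathrm{BLOCK})&\text{otherwise.}\end{cases}$$

*Gate is an obfuscation of the function that applies the first matching case:*

- *return FREE if some $u_i\notin\{t_i^{\mathrm g},t_i^{\mathrm k},t_i^{\mathrm c}\}$, or some row has $u_i=t_i^{\mathrm g}$ at all its stages;*
- *return BLOCK if $u_i=t_i^{\mathrm c}$ at some stage;*
- *return $t$.*

If no child is winning, the child tokens $t_i^{\mathrm c}$ cannot be obtained, and the gate is never seen to block. If one child is winning, it supplies a third live door at every stage, which looks just like the key. The gate then returns $t$ only to someone who tells the two apart in every row, so it is never seen to return $t$.

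**Lemma 11** (Formula rooms look open or locked). *Let $\varphi$ have at most one satisfying assignment, and let $t$ be any fixed token. Then*

$$\mathrm{Form}_j(\varphi,t)\ \approx\ \begin{cases}\mathrm{Room}_j(t)&\text{if }(j,\varphi)\text{ is winning},\\ \mathrm{Room}_j(\mathrm{BLOCK})&\text{otherwise.}\end{cases}$$

*Proof.* We use induction on $j$. For $j=0$ the two sides are equal. Let $j\ge1$.

*Doors.* Fix the choices made in items 1 and 2 at all stages. Define $t_{i,a}$ to be $t_i^{\mathrm g}$ at the guide, $t_i^{\mathrm k}$ at the key, $t_i^{\mathrm c}$ at the door of the winning child if there is one, and BLOCK elsewhere. By the induction hypothesis, $S_i(a)\approx\mathrm{Room}_{j-1}(t_{i,a})$ for all $a$. By Lemma 5, the door circuits can be replaced one by one with those of Definition 6 for the maps $a\mapsto t_{i,a}$. From here on, the door circuits depend only on these maps, and we let the fixed choices be random again.

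*Gate, winning case.* By (2), the live doors of stage $i$ are $g_i$ and $k_i$. They form a uniform pair, with $g_i$ uniform in it. Each $t_i^{\mathrm c}$ is now a uniform string that occurs only in equality tests of the gate. Apply Lemma 4.1 once for each stage, so that all these tests fail. The gate then returns FREE in the cases listed in Definition 6, and $t$ otherwise. The room is distributed as $\mathrm{Room}_j(t)$.

*Gate, non-winning case.* By (2), stage $i$ has exactly one further live door $n_i$. The triple $(g_i,k_i,n_i)$ is uniform among the triples of distinct doors, and its tokens are independent and uniform. So the guides and the maps are distributed as in $\mathrm{Room}_j(\mathrm{BLOCK})$.

Draw a uniform $z\in\{0,1\}^{\lambda_j}$, with one bit for each row. For a stage $i$ in row $r$, rename the two non-guide tokens as $t_i^0,t_i^1$, so that

$$t_i^{z_r}=t_i^{\mathrm k},\qquad t_i^{1-z_r}=t_i^{\mathrm c}.$$

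Exchanging $(k_i,t_i^{\mathrm k})$ with $(n_i,t_i^{\mathrm c})$ at all stages of a row preserves the distribution. It also leaves the guides and the maps unchanged. Hence $z$ is independent of the guides, the maps, and the renamed tokens taken together.

The FREE case of the gate is decided without $z$. On any other input, every row contains a non-guide token, and the gate can be evaluated as follows.

- If some row contains tokens with both superscripts 0 and 1, return BLOCK.
- Otherwise, let $y_r$ be the superscript that occurs in row $r$. Return $t$ if $y=z$, and BLOCK if not.

By Lemma 4.1, the test "$y=z$" can be made to fail. This gives the gate of $\mathrm{Room}_j(\mathrm{BLOCK})$. ∎

### 6.3 Lower Bound for Open Mazes

**Theorem 12** (Open mazes defeat controllers). *Under the Assumption, for every $c$ there is a height $h$ with the following property. No controller of size $M^c$ with $x$ bits of memory solves $\mathrm{Maze}(\mathrm{Room}_h(0^{\lambda_0}))$ with probability at least $M^{-c}$ for all large $M$.*

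*Proof.* Let $h=2d$, with $d$ chosen below, and suppose that such a controller exists. Given a 3-CNF formula with $n$ variables, put $M=2^{\lceil n/d\rceil}$ and add dummy variables to fill $d$ blocks.

The randomized reduction of Valiant and Vazirani (1986) gives a circuit $\varphi$ of size $\mathrm{poly}(n)\le x$ on these variables. If the formula is unsatisfiable, so is $\varphi$. Otherwise $\varphi$ has exactly one satisfying assignment with probability $\Omega(1/n)$.

A *trial* samples $\varphi$, samples $\mathrm{Maze}(\mathrm{Form}_h(\varphi,0^{\lambda_0}))$, and runs the controller on it. It accepts if the goal is reached. A trial has size $M^{c+C}$ for an absolute constant $C$. In particular, Lemma 11 applies to its outcome.

- If the formula is unsatisfiable, $(h,\varphi)$ is not winning. By Lemmas 11 and 9, the trial accepts with negligible probability.
- If the formula is satisfiable, Lemma 11 and the hypothesis show that the trial accepts with probability $\Omega(M^{-c}/n)$.

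Thus $O(nM^c)$ trials decide satisfiability with error at most $1/3$. There are $2^{O(n^3)}$ formulas, so after taking the majority of $O(n^3)$ repetitions, one choice of coins is correct for all of them (Adleman, 1978). The resulting circuits have size

$$\mathrm{poly}(n)\,M^{2c+C}=\mathrm{poly}(n)\,2^{(2c+C)n/d}.$$

For $d>(2c+C)/\eta$, this contradicts the Assumption. ∎

## 7. Lower Bounds for STRIPS

### 7.1 Encoding

Fix $k\ge0$. The domain $D_k$ has one unary fluent predicate *holds*, one static predicate *op* of arity $3(k+3)$, and one action schema. The schema has three argument lists $\bar p,\bar a,\bar d$, each of length $k+3$. It requires $op(\bar p,\bar a,\bar d)$ and $holds(p)$ for each $p$ in $\bar p$. It adds *holds* for the members of $\bar a$ and deletes it for those of $\bar d$.

A propositional problem whose precondition, add, and delete lists each have between 1 and $k+3$ atoms is an instance of $D_k$. Its atoms become the objects, and short lists are padded by repetition. We can therefore describe the encoding of a maze propositionally.

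A configuration is stored in binary *cells*, with atoms $(y{=}0)$ and $(y{=}1)$ for each cell $y$. The cells include one flag for each control value, and exactly the flag of the current value is set. There are also scratch cells, initially zero.

For each control value $c$ and action $a$ available at $c$, take a straight-line program that performs Step($a$) and resets the scratch cells. Each instruction writes into one cell a Boolean function of two cells. All programs are padded to one length $\tau$.

The **control points** are the control values and the triples $(c,a,i)$ with $0\le i\le\tau$. Each control point $p$ has its own set $[p]$ of $k+1$ atoms. To *move* from $p$ to $p'$ is to require and delete $[p]$ and to add $[p']$. There are four kinds of actions.

- **Choose:** move from $c$ to $(c,a,0)$.
- **Execute:** move from $(c,a,i)$ to $(c,a,i+1)$, requiring values for the two cells read by the next instruction and setting the cell that it writes.
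- **Commit:** move from $(c,a,\tau)$ to $c'$, requiring that the flag of $c'$ is set.
- **Spoil** (only for $k\ge1$): for a control point $p$ and any set $t$ of $k$ fluent atoms, require $[p]$, delete $[p]\setminus t$, and add $t$.

The initial state consists of the initial configuration and $[\texttt{start}]$. The goal is $[\texttt{goal}]$. After a Spoil action, at most $k$ control atoms hold, so the state is not a goal and no action applies. We call such states *spoiled*. Apart from spoiling, each maze step is carried out by $\tau+2$ actions, of which only the first involves a choice.

The actions and the goal depend only on $k$, $h$, and $M$. For large $M$ we have $N\le M^{C_k}$, where $C_k$ does not depend on $h$.

**Lemma 13** (Encoding). *Let $P$ encode a maze over $D_k$.*

1. *If the outermost room is open, then $w(P)\le k+1$.*
2. *Let $s$ be a reachable unspoiled state. For any set of goal states, if the problem of reaching that set from $s$ has width at most $k$, then it is solvable in at most one step.*
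3. *A controller of size $O(N^c)$ for the encoded problems yields a maze controller of size $M^{c'}$, with the same memory, that succeeds whenever the former does. The exponent $c'$ depends only on $c$ and $k$.*

*Proof.* For claim 1, take the control values and actions of Lemma 8. Let $T$ consist of the tuples $[p]$ for the control points in the sequence

$$c_0,\ (c_0,a_0,0),\ \dots,\ (c_0,a_0,\tau),\ c_1,\ \dots,\ c_L.$$

The $q$-th tuple, counting from 0, holds only in unspoiled states reached by exactly $q$ actions. Thus every plan for it is optimal. By Lemma 8, every such plan extends by one action to a plan for the next tuple. The last tuple is the goal, so $T$ is admissible.

Claim 2 holds by definition if $k=0$. If $k\ge1$, the Spoil actions give every reachable tuple of size at most $k$ a cost of at most 1 from $s$. An admissible set contains a tuple whose cost is that of the problem, so the claim follows.

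For claim 3, the maze controller encodes its configuration as a state and simulates the given controller for $\tau+2$ actions. It returns the maze action that was chosen and the final memory. If the simulation spoils the state or selects an inapplicable action, it returns anything. ∎

### 7.2 Width and General Policies

Let $\mathcal Q_{k+1}$ be the class of all instances of $D_k$ that have width at most $k+1$ and at most $k+1$ goal atoms. In particular, $\mathcal Q_1$ consists of problems with atomic goals that IW(1) solves optimally.

**Theorem 14** (Bounded width without efficient policies). *Under the Assumption, for all $k\ge0$ and $c$ there is $\varepsilon>0$ such that no controller of size $O(N^c)$ with at most $N^\varepsilon$ bits of memory solves all sufficiently large problems in $\mathcal Q_{k+1}$. In particular, $\mathcal Q_1$ has no general policy over efficient features, and no polynomial-size controller with $N^{o(1)}$ bits of memory.*

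*Proof.* Take $c'$ from Lemma 13.3, take the height $h$ that Theorem 12 gives for $c'$, and let $\varepsilon=\gamma(h)/C_k$. Then $N^\varepsilon\le x$ for large $M$. By Lemma 13.1, the encodings of open mazes of height $h$ lie in $\mathcal Q_{k+1}$. A controller as in the statement would therefore solve these mazes with probability 1 for all large $M$, contrary to Theorem 12. ∎

### 7.3 Sketch Width

**Theorem 15** (The sketch hierarchy is strict). *Under the Assumption, for every $k\ge0$, the class $\mathcal Q_{k+1}$ has a sketch of width $k+1$, namely the empty one, and no sketch of width at most $k$ over efficient features.*

*Proof.* The width of the empty sketch is that of the class, which is at most $k+1$. It remains to exclude width at most $k$. Given such a sketch, let $\pi$ be the memoryless controller that moves to the first successor that is a goal or a subgoal of the current state. It has polynomial size.

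Run $\pi$ on the encoding of an open maze. Suppose that the current state $s$ is not a goal and that its subproblem is induced, as is the case initially. This subproblem is solvable, and $s\not\prec s$, so $s$ has a successor and is unspoiled. By Lemma 13.2, some successor is a goal or a subgoal. Thus $\pi$ moves to a goal state or to a state whose subproblem is induced.

No state repeats, so $\pi$ reaches the goal. This holds for all $h$ and all large $M$, and contradicts Lemma 13.3 and Theorem 12. ∎

### 7.4 Closed Classes

A closed class of bounded width does have an efficient optimal policy, since IW computes the goal distance of each of its states. So Theorem 14 cannot hold for closed classes. The separation between sketch widths, however, survives.

**Theorem 16** (Strictness on closed classes). *Under the Assumption, for every $k\ge0$ there is a closed class over $D_k$ that has*

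1. *a terminating sketch of width $k+1$, with one rule and one Boolean feature that tests $k+1$ atoms, and*
2. *no feature-acyclic sketch of width at most $k$ over efficient features with polynomially many values.*

*Proof.* Extend the mazes with a $\lambda_0$-bit seed $\sigma$ and an action *restart*, available at every control value except `goal`. Restart applies a pseudorandom generator to $\sigma$ to obtain a new seed and a string of coins. It overwrites the old seed, and replaces the configuration by an initial configuration of $\mathrm{Maze}(\mathrm{Room}_h(0^{\lambda_0}))$ sampled with these coins. This use of a generator follows Bellare and Yee (2003).

Encode the extended mazes as in Section 7.1. The exponent in $N\le M^{O(1)}$ still does not depend on $h$. The class consists of the problems $P[s]$, where $P$ encodes an extended open maze with any $h$, $M$, and seed, and $s$ is reachable and unspoiled. Unspoiled states are solvable because of restart, and spoiled states are not. Hence the class is closed.

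*Claim 1.* Let the feature $S$ be true when $[\texttt{start}]$ holds, and take the terminating rule $\{\neg S\}\mapsto\{S\}$.

If $S$ is true, the subproblem is to solve an open maze. The set $T$ of Lemma 13.1 remains admissible, because plans that restart reach its tuples only at a higher cost.

If $S$ is false, consider the path that completes the current maze step, if one is under way, and then restarts unless it has reached `goal` or `start`. This path is optimal, since goals and subgoals occur only between maze steps and all maze steps have the same length. For each control point $p$ on the path, the state on the path is the only optimal state for $[p]$. These tuples thus form an admissible set.

The sketch therefore has width at most $k+1$. Equality follows from claim 2.

*Claim 2.* Suppose that such a sketch exists. Lemma 13.2 still holds, so the memoryless controller $\pi$ from the proof of Theorem 15 solves the class. By feature-acyclicity it takes at most $Q=N^{O(1)}$ steps, with an exponent that depends only on the sketch.

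Fix any $h$. Start from a uniform seed and restart once to obtain the initial state. Let $s_u$ be the state just after the $u$-th restart. It is determined by the $u$-th output of the generator, whatever $\pi$ did before. For some $u\le Q$, with probability at least $1/Q$, the controller $\pi$ goes from $s_u$ to the goal without restarting.

By a hybrid argument over the $u$ calls, the $u$-th output of the generator is indistinguishable from uniform. So $\pi$ solves a fresh open maze with an independent uniform seed, without restarting, with probability at least $1/(2Q)$ for large $M$.

Fix the best seed and simulate $\pi$ as in Lemma 13.3. This gives a maze controller of size $M^{c'}$ and success probability at least $M^{-c'}$, where $c'$ does not depend on $h$. Theorem 12 excludes it. ∎

## 8. Summary of Results and Meaning

All lower bounds below rest on the Assumption of Section 4.

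- Lemmas 8 and 13: open mazes are STRIPS problems of width at most 1 over $D_0$.
- Lemma 9: efficient controllers with little memory fail on locked mazes.
- Lemma 11 and Theorem 12: they fail on open mazes of large enough height too, since otherwise they would decide satisfiability.
- Theorem 14: width 1 does not imply an efficient general policy.

**Meaning.** Bounded width guarantees that a polynomial search keeps some good state at every depth. The search does not need to know which of its states is the good one, whereas a policy must commit to one successor. In an open maze, the remaining problem has width at most 1 from every guided state, yet no efficient policy is guaranteed to reach the goal. This includes the policy that calls IW(1) afresh after every action. Efficient policies therefore cannot account for every case of bounded width.

- Theorem 15: sketch width gives a strict hierarchy over efficient features.
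- Theorem 16: the hierarchy is strict on closed classes, for feature-acyclic sketches whose features have polynomially many values.

**Meaning.** Richer polynomial-time features cannot always compensate for lower width, at any level. A method that learns policies by lowering the width of sketch rules must fail on some classes, whatever efficient features it has.

## 9. Extensions, Variations, and Limitations

**Other representations.** Theorem 14 covers every representation that compiles into small controllers. Examples are greedy descent on a polynomial-time heuristic, and state-based neural policies of polynomial size and precision. It also covers policies with a fixed number of memory states and object registers over efficient features (Bonet, Drexler, & Geffner, 2024), since these use $O(\log N)$ bits. It does not cover an agent with enough memory to store a plan.

**Definition of width.** The admissible sets in Lemma 13 and Theorem 16 are chains. The width upper bounds thus also hold under the original definition of Lipovetzky and Geffner (2012).

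**Strength of the bound.** We prove a superpolynomial lower bound and do not determine its rate of growth. The obfuscations are nested, and we use only constant heights. We also do not know whether obfuscation is necessary, or whether ETH and one-way functions would suffice.

**Natural domains.** The domains $D_k$ interpret arbitrary bounded propositional actions, and the hard instances are artificial and have dead ends. The results exclude a general theorem that derives efficient policies from bounded width. They say nothing against efficient policies for any particular benchmark domain.

## 10. Related Work

**Width, policies, and sketches.** The framework and the implication from policies to width are those of Bonet and Geffner (2024). Drexler, Seipp, and Geffner (2022, 2023) learn sketches of bounded width, and learn hierarchical policies by reducing the width of rules. The complexity of computing or approximating the width of a given problem is studied by Kaczmarczyk and Schierreich (2026) and Nguyen (2026). Here the width bound is promised, and the difficulty lies in acting on it.

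**Expressive limits of policies.** Ståhlberg, Bonet, and Geffner (2022) relate the limits of neural policies to counting logic with two variables. Dold and Helmert (2024) compare novelty width with the dimension of potential heuristics. These results concern particular representations. Mao, Lozano-Pérez, Tenenbaum, and Kaelbling (2023) compile problems of bounded regression width, a stronger condition than bounded width, into relational networks. Under our Assumption, no compilation into polynomial-size policies covers all problems of bounded width.

**Complexity limits of policies.** Jonsson, Haslum, and Bäckström (2000) study the size and speed of universal plans. Drexler, Ståhlberg, Fritzsche, and Bonet (2026) show that structurally terminating indexical policies without search place plan existence in P, which excludes NP-hard classes unless P = NP. In the classes $\mathcal Q_{k+1}$, even optimal planning takes polynomial time, so arguments from the hardness of planning do not apply.

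**Hardness from obfuscation.** Bitansky, Paneth, and Rosen (2015) use obfuscation to prove the hardness of finding Nash equilibria. We borrow their removal of hidden inputs, the punctured programs of Sahai and Waters (2014), and the obfuscated samplers of Canetti et al. (2015). The contribution here is the maze construction and the reduction of Lemma 11, in which a winning child locks its parent by concealing the key doors.

## 11. Conclusions

Under sub-exponentially secure obfuscation and injective one-way functions, together with non-uniform ETH, bounded width does not imply efficient general policies in STRIPS. Each level of sketch width then solves classes that the level below cannot solve with any efficient features. It remains to find structural conditions on domains under which bounded sketch width does yield an efficient policy.

## References

Adleman, L. (1978). Two theorems on random polynomial time. In *Proc. FOCS*.

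Barak, B., Goldreich, O., Impagliazzo, R., Rudich, S., Sahai, A., Vadhan, S., & Yang, K. (2012). On the (im)possibility of obfuscating programs. *Journal of the ACM*, 59(2).

Bellare, M., & Yee, B. (2003). Forward-security in private-key cryptography. In *Proc. CT-RSA*.

Bitansky, N., Paneth, O., & Rosen, A. (2015). On the cryptographic hardness of finding a Nash equilibrium. In *Proc. FOCS*.

Bonet, B., Drexler, D., & Geffner, H. (2024). On policy reuse: An expressive language for representing and executing general policies that call other policies. arXiv:2403.16824.

Bonet, B., & Geffner, H. (2018). Features, projections, and representation change for generalized planning. In *Proc. IJCAI*.

Bonet, B., & Geffner, H. (2024). General policies, subgoal structure, and planning width. *Journal of Artificial Intelligence Research*, 80, 475–516. arXiv:2311.05490.

Canetti, R., Lin, H., Tessaro, S., & Vaikuntanathan, V. (2015). Obfuscation of probabilistic circuits and applications. In *Proc. TCC*.

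Dold, S., & Helmert, M. (2024). Novelty vs. potential heuristics: A comparison of hardness measures for satisficing planning. In *Proc. AAAI*.

Drexler, D., Seipp, J., & Geffner, H. (2022). Learning sketches for decomposing planning problems into subproblems of bounded width. In *Proc. ICAPS*.

Drexler, D., Seipp, J., & Geffner, H. (2023). Learning hierarchical policies by iteratively reducing the width of sketch rules. In *Proc. KR*.

Drexler, D., Ståhlberg, S., Fritzsche, M., & Bonet, B. (2026). Learning how to search for plans with exponentially less space. arXiv:2610.10954.

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *Journal of the ACM*, 33(4).

Goldreich, O., & Levin, L. (1989). A hard-core predicate for all one-way functions. In *Proc. STOC*.

Håstad, J., Impagliazzo, R., Levin, L., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4).

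Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2).

Jain, A., Lin, H., & Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. In *Proc. STOC*.

Jonsson, P., Haslum, P., & Bäckström, C. (2000). Towards efficient universal planning: A randomized approach. *Artificial Intelligence*, 117(1).

Kaczmarczyk, A., & Schierreich, Š. (2026). Computing, or even approximating, planning width is hard, really. arXiv:2612.25088.

Lipovetzky, N., & Geffner, H. (2012). Width and serialization of classical planning problems. In *Proc. ECAI*.

Mao, J., Lozano-Pérez, T., Tenenbaum, J. B., & Kaelbling, L. P. (2023). What planning problems can a relational neural network solve? In *Proc. NeurIPS*.

Nguyen, V. B. (2026). Planning width is hard to approximate even given the unique optimal plan. arXiv:2611.25484.

Sahai, A., & Waters, B. (2014). How to use indistinguishability obfuscation: Deniable encryption, and more. In *Proc. STOC*.

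Ståhlberg, S., Bonet, B., & Geffner, H. (2022). Learning general optimal policies with graph neural networks: Expressive power, transparency, and limits. In *Proc. ICAPS*.

Valiant, L., & Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.
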